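# Escaping From Flat Local Minima — Stochastic Gradient for Least-Squares Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent on the reconstruction error of an orthogonal tensor of even order. This objective has spurious local minima, and from order six on no amount of over-parameterization removes them. We prove that noisy stochastic gradient descent nevertheless reaches arbitrarily small error in polynomially many iterations, from every starting point, with exactly as many terms as the rank. It needs no regularizer, restart or deflation. The spurious minima are flat, and the noise carries the iterates along them until a redundant term is set free.

Ge, Huang, Jin and Yuan considered this objective with unit-norm constraints and left its landscape open. We show that the constrained problem has spurious local minima enclosed by barriers in every dimension $d\ge4$.

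## 1 Introduction

The usual way to decompose a symmetric tensor $T$ of order $p$ is to minimize the *reconstruction error*
$$f(U)=\Big\|T-\sum_{i=1}^r u_i^{\otimes p}\Big\|^2 .\tag{1}$$

Even when the components of $T$ are orthogonal, local search on (1) is hard to analyze. Ge et al. (2015) proved that noisy gradient descent finds a local minimum of any strict saddle function, and they considered (1) with $p=4$ and unit vectors $u_i$. They left open whether it is strict saddle, observed long plateaus in experiments, and designed a different objective.

There is a real obstacle. Two terms may share one true component while another component gets none. Such a point can be a local minimum, so escaping saddle points is not enough.

**Question:** Does stochastic gradient descent minimize the reconstruction error efficiently, from an arbitrary starting point and with no spare terms?

We show that it does for orthogonal tensors of every even order, provided the lengths of the $u_i$ are left free.

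### 1.1 Summary of Results

**Global convergence.** The algorithm is stochastic gradient descent with a constant step size and Gaussian noise of constant variance.

**Theorem 1 (informal).** *Let $T$ be an orthogonal tensor of even order $p\ge4$ with $n$ positive weights, and let $r\ge n$. From any starting point, Algorithm 1 finds $U$ with $f(U)\le\epsilon$ in polynomially many steps.*

**Unit-norm constraints.** When all weights equal one, it is tempting to impose $\|u_i\|=1$. This creates traps that the unconstrained problem does not have.

**Theorem 2 (informal).** *For every $d\ge4$, the constrained reconstruction error of Ge et al. (2015) has spurious local minima from which every path to a lower value must first climb.*

### 1.2 Related Works

**Other objectives.** Orthogonal tensors can be decomposed by the power method with deflation (Anandkumar et al., 2014), or through objectives designed to have benign landscapes (Ge et al., 2015; Ge, Lee and Ma, 2018). Jin (2026) classifies the local maxima of the entrywise $\ell_4$ norm on the orthogonal group. That problem is (1) with $p=4$, unit weights and the $u_i$ forced to be an orthonormal basis.

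**Gradient methods for least squares.** The closest result is due to Ge et al. (2021). They fit an orthogonal fourth-order tensor by gradient flow, using $\mathrm{poly}(d)$ terms, a small random start, a regularizer and periodic re-initialization. Li, Ma and Zhang (2020) and Ren et al. (2025) analyze related neural network losses, also with extra terms and random starts. Theorem 1 needs none of these devices, although its polynomial has large degree.

**Degenerate stationary points.** Fukumizu and Amari (2000) observed that duplicating a neuron creates a line of stationary points that can contain both minima and saddles. Our spurious minima are of this kind. Arjevani and Vinograd (2023) construct degenerate saddles of (1) for $p=3$. Anandkumar and Ge (2016) show that finding fourth-order local minima is NP-hard in general.

**Langevin dynamics.** General global guarantees for Langevin dynamics are exponential in the dimension (Raginsky et al., 2017). We use the Fisher information bound of Balasubramanian et al. (2022). Deducing optimization guarantees from such local stationarity is an idea developed by Liu et al. (2024). Our Lemma 15 is a continuous canonical path argument (Jerrum and Sinclair, 1989), related to the vector field method of Zhang, Liang and Charikar (2017).

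## 2 Preliminaries

**Notation.** All norms are Euclidean or Frobenius, and $\circ$ is the entrywise product. The matrix $U\in\mathbb R^{r\times d}$ has rows $u_i$, which we call *terms*. Constants in $O(\cdot)$ depend only on $p$.

### 2.1 Tensor decomposition

Throughout, $p\ge4$ is even and
$$T=\sum_{k=1}^n\lambda_ka_k^{\otimes p},\qquad 0<\lambda\le\lambda_k\le1,$$
with $a_1,\dots,a_n$ orthonormal in $\mathbb R^d$. The algorithm is rotation invariant, so we take $a_k=e_k$ and put $\lambda_k=0$ for $k>n$. We write
$$S=\sum_iu_i^{\otimes p},\qquad z_{ik}=u_{ik}^p,\qquad s_k=\sum_iz_{ik}.$$
The components in $K=\{k\le n:s_k>\lambda_k/2\}$ are *found*, and those in $[n]\setminus K$ are *missing*. With $T_K=\sum_{k\in K}\lambda_ke_k^{\otimes p}$,
$$f=\|T-T_K\|^2+E-2Z,\qquad E=\|S-T_K\|^2,\qquad Z=\sum_{l\text{ missing}}\lambda_ls_l.\tag{2}$$

### 2.2 Stochastic gradients

**Definition 3.** An oracle $SG$ has *radius* $Q$ on a set if $\mathbb E[SG(U)]=\nabla f(U)$ and $\|SG(U)-\nabla f(U)\|\le Q$ on that set. Each call uses fresh randomness.

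If $T$ is the mean of a bounded random tensor, replacing $T$ by one sample in $\nabla f$ gives such an oracle on any ball. So the algorithm can run online.

## 3 Stochastic gradient descent for the reconstruction error

In this section we describe the stationary points of (1), state the main theorem, and then turn to the constrained problem.

### 3.1 Stationary points and the main theorem

**Definition 4.** $U$ is a *partial decomposition* if $S=T_K$ and every term is a multiple of a coordinate vector.

We need optimality conditions only in a few directions. A *cross* at $(i,k)$ is a matrix $\Theta\in[-1,1]^{r\times d}$ with one value at $(i,k)$, a second on the rest of row $i$, a third on the rest of column $k$, and zeros elsewhere. Let $D_\Theta f$ and $D_\Theta^2f$ be the first two derivatives of $s\mapsto f(U\circ e^{s\Theta})$ at $0$, with the exponential taken entrywise.

**Definition 5.** $U$ is *$\epsilon$-stationary* if $|D_\Theta f|\le\epsilon$ and $D^2_\Theta f\ge-\epsilon$ for every cross $\Theta$.

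**Theorem 6.** *If $U$ is $\epsilon$-stationary and $0\le\epsilon\le1$, then $E=O(rd^2\epsilon^{1/6})$. Every point with $\nabla f=0$ and $\nabla^2f\succeq0$ is a partial decomposition.*

The proof is in Appendix A. Partial decompositions can be spurious local minima.

**Lemma 7.** *A partial decomposition is a local minimum if $p=4$ and all $\|u_i\|^4>1/3$, or if $p\ge6$ and no term is zero.*

*Proof.* Let $u_i$ lie on axis $k(i)\in K$. Keep only the entries of $S$ with $p-2$ indices equal to some $k\in K$ and two equal to some missing $l$. At all nearby points this gives
$$E\ge\binom p2\sum_i\sum_{l\text{ missing}}u_{i,k(i)}^{2p-4}u_{il}^4\ge2\sum_i\sum_{l\text{ missing}}u_{il}^p\ge2Z.$$
Now apply (2). ∎

For example, take unit weights and $r=n\ge2$, let two terms share $e_1$ equally, and miss $e_2$. This is a non-isolated local minimum of value $1$, so $f$ is not strict saddle. For $p\ge6$ and $n\ge2$, spurious minima exist for every $r$.

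> **Algorithm 1** Noisy Stochastic Gradient
>
> **Input:** oracle $SG$, initial point $U_0$, step size $\eta$, temperature $\tau$, number of steps $N$.
> 1. For $t=0,\dots,N-1$, draw a standard Gaussian matrix $\xi_t$ and set $U_{t+1}=U_t-\eta\,SG(U_t)+\sqrt{2\eta\tau}\,\xi_t$.
> 2. Output one of $U_1,\dots,U_N$, chosen uniformly.

**Theorem 8 (Main Theorem).** *For every even $p\ge4$ there is a constant $C$ with the following property. Let $r\ge n$, $B\ge2\sqrt{rd}$ and $\|U_0\|\le B$, and let the oracle have radius $Q\ge1$ on $\{\|U\|\le2B\}$. Given $\epsilon,\zeta\in(0,1)$, choose*
$$0<\tau\le\Big(\frac{\epsilon\zeta\lambda}{2drBQ}\Big)^C,\qquad\eta=\tau^C,\qquad N=\lceil\eta^{-3/2}\rceil.$$
*With probability at least $1-\zeta$, the output of Algorithm 1 has $f\le\epsilon$.*

**Remark (Recovering the components).** When $f\le\epsilon$ is small, inequality (11) below shows that each $\pm a_k$ is within angle $\mathrm{poly}(d,r,1/\lambda)\,\epsilon^{1/4}$ of a term.

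**Remark (Non-orthogonal tensors).** If $T=\sum_kb_k^{\otimes p}$ with linearly independent $b_k$, contracting with identity matrices gives $\sum_k\|b_k\|^{p-2}b_kb_k^\top$. Whitening by this matrix makes $T$ orthogonal with unequal weights, which Theorem 8 allows.

### 3.2 Proof sketch

For Theorem 6, note that $\langle T,S\rangle$ is linear in the variables $z_{ik}$. In these variables the curvature of $f$ does not depend on $T$. A term that is spread over several coordinates is tested by moving it alone. A term close to an axis is tested while all other terms compensate along that axis. Summed together, the tests force the off-diagonal part of $S$ to be small.

For Theorem 8 we study the law of a random iterate, which is locally close to the Gibbs density $e^{-f/\tau}$. Such a law gives little mass to any set that can be carried to a much likelier set without losing likelihood on the way. Here likelihood counts both function value and volume.

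By Theorem 6, the iterate is near a partial decomposition. If a component is missing and some term is short, that term can grow towards the missing component. If no term is short, two terms share an axis. We then transfer weight between the terms on that axis while fixing their total weight, mean and covariance. In one direction this loses almost no likelihood and ends with a short term. Appendix B has the details.

### 3.3 Constrained Problems

The weight transfer is impossible if the terms must be unit vectors, and then the landscape changes.

**Theorem 9.** *Let $p=4$, $r=n=d\ge4$ and all $\lambda_k=1$. Restrict $f$ to $\|u_1\|=\dots=\|u_d\|=1$. There are a nonempty compact set $\mathcal C$ and a value $f_0\ge1$ such that $f=f_0$ on $\mathcal C$, and $f>f_0$ at all other points of a neighborhood of $\mathcal C$.*

The proof is in Appendix C. We do not decide whether the constrained objective meets the strict saddle definition. Theorem 9 shows that even if it does, reaching a local minimum does not give a decomposition.

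## 4 Conclusion

Noisy stochastic gradient solves the least-squares problem for orthogonal tensors of even order with no spare terms, in spite of spurious local minima. We have not optimized the exponent $C$. The proof uses even order and positive weights in an essential way, and it does not cover odd orders or weights of mixed sign.

## References

- Anandkumar, A. and Ge, R. (2016). Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*.
- Anandkumar, A., Ge, R., Hsu, D., Kakade, S. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.
- Arjevani, Y. and Vinograd, G. (2023). Symmetry & critical points for symmetric tensor decomposition problems. arXiv:2306.07886.
- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A. and Zhang, M. (2022). Towards a theory of non-log-concave sampling. arXiv:2202.05214.
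- Fukumizu, K. and Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- Ge, R., Huang, F., Jin, C. and Yuan, Y. (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- Ge, R., Lee, J. and Ma, T. (2018). Learning one-hidden-layer neural networks with landscape design. *ICLR*.
- Ge, R., Ren, Y., Wang, X. and Zhou, M. (2021). Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*.
- Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* 18.
- Jin, D. (2026). Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.
- Li, Y., Ma, T. and Zhang, H. (2020). Learning over-parametrized two-layer neural networks beyond NTK. *COLT*.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. (2024). Locally stationary distributions. *FOCS*.
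- Raginsky, M., Rakhlin, A. and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics. *COLT*.
- Ren, Y., Nichani, E., Wu, D. and Lee, J. (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv preprint.
- Zhang, Y., Liang, P. and Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.

## A Detailed Analysis of Stationary Points

In this section $U$ is $\epsilon$-stationary. Auxiliary notation is local to each appendix.

### A.1 Three tests

Fix a pair $(i,k)$. Write $u_j=u_{jk}e_k+u_j'$ for every $j$. Put $y=u_{ik}^2/\|u_i\|^2$ and $x=1-y$, with $y=0$ if $u_i=0$. Let $A^j_m$ and $S_m$ be the parts of $u_j^{\otimes p}$ and $S$ with exactly $m$ indices different from $k$. Then
$$\langle A_m^i,A_m^j\rangle=\binom pm(u_{ik}u_{jk})^{p-m}\langle u_i',u_j'\rangle^m.\tag{3}$$
Define
$$\pi_m=\|A^i_m\|^2=\|u_i\|^{2p}\binom pmx^my^{p-m},\qquad q_m=\langle A^i_m,S_m\rangle,\qquad M_m=\|S_m\|^2,$$
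$$\Gamma=\sum_mm(p-m)q_m,\qquad\varrho=\sum_{m\ge1}(p-m)q_m,\qquad\nu=p\|u_i\|^{2p}xy.$$
We usually suppress the dependence on $(i,k)$. For even $m$, (3) is nonnegative, so $q_m\ge\pi_m$. Also $\sum_i\Gamma=\sum_mm(p-m)M_m$.

If $\nu=0$, then $q_m=0$ for $0<m<p$ and the pair contributes nothing below. If $\nu>0$, a bar denotes division by $\nu$, and we put
$$h=x/y,\qquad w=z_{ik}/s_k,\qquad\kappa=q_2/\pi_2\ge1,\qquad\delta=p\epsilon/\nu.$$

**Lemma 10.** *Let $\nu>0$, $1\le\theta\le12/7$ and $\omega=\theta w$. Then*
$$\bar\Gamma\le1+\delta,\tag{4}$$
$$\bar\varrho\ge(p-2)w\kappa^2\bar\pi_2-\delta,\tag{5}$$
$$(1-4\omega/p)\bar\Gamma+\omega^2\kappa^2\bar\pi_2\le\sum_{m\ge1}(m-\theta)^2\bar\pi_m+\delta.\tag{6}$$

*Proof.* Let row $j$ of a cross $\Theta$ equal $\alpha_j$ in column $k$ and $\beta_j$ elsewhere. Then $A^j_m$ grows at rate $(p-m)\alpha_j+m\beta_j$. In $\mathcal Q=\frac12(D^2_\Theta f-pD_{\Theta\circ\Theta}f)$ the terms containing $T$ cancel. The identity
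$$((p-m)\alpha+m\beta)^2-p((p-m)\alpha^2+m\beta^2)=-m(p-m)(\alpha-\beta)^2$$
and stationarity give
$$\mathcal Q=\|D_\Theta S\|^2-\sum_j(\alpha_j-\beta_j)^2\Gamma_{jk}\ge-\tfrac{p+1}2\epsilon.$$

For (4), move only row $i$, with $\alpha_i=x$ and $\beta_i=-y$. The variance of a binomial distribution gives $\|D_\Theta S\|^2=\sum_m(px-m)^2\pi_m=\nu$.

For (5), the indicators of entry $(i,k)$ and of column $k$ have $\frac12D_\Theta f$ equal to
$$\varrho+pz_{ik}(s_k-\lambda_k)\qquad\text{and}\qquad\sum_{m\ge1}(p-m)M_m+ps_k(s_k-\lambda_k).\tag{7}$$
The first indicator minus $w$ times the second is a cross, so
$$\Big|\varrho-w\sum_{m\ge1}(p-m)M_m\Big|\le\epsilon/2.\tag{8}$$
Now use $M_2\ge q_2^2/\pi_2=\kappa^2\pi_2$.

For (6), take the cross with values $(\theta-\omega)/p$ at $(i,k)$, $\theta/p-1$ on the row, and $-\omega/p$ on the column. Then
$$D_\Theta S=\sum_m\Big[(\theta-m)A^i_m-\frac\omega p(p-m)S_m\Big],$$
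and the part $m=0$ vanishes. Expanding,
$$\mathcal Q=\sum_{m\ge1}(m-\theta)^2\pi_m-\Big(1-\frac{4\omega}p\Big)\Gamma-\frac{2\omega\theta}p\varrho+\frac{\omega^2}{p^2}\sum_{m\ge1}(p-m)(p-2m)M_m.$$
By (8), the last two terms sum to at most
$$\frac{3\epsilon}p-\frac{\omega^2}{p^2}\sum_{m\ge1}(p-m)(p+2m)M_m\le\frac{3\epsilon}p-\omega^2M_2 .$$
Since $\frac{p+1}2+\frac3p\le p$, this proves (6). ∎

### A.2 Summing over all pairs

Let $x_0=5/12$ if $p=4$, and $x_0=1/p$ if $p\ge6$. Call a pair with $\nu>0$ *localized* if $x\le x_0$ and $\delta\le x^2/60$. For a localized pair define
$$\Psi=(1+b)\bar\Gamma-b\bar\varrho-g\kappa-(1-y-y^2),$$
where
$$(b,g)=\begin{cases}\big(\frac1h,\ \frac{y(5+3x)}2\big)&p=4,\\[3pt]\big(\frac1{(p-1)h},\ y^{p-2}\big[(p-2)^2h+\frac{8p-15}{18}\big]\big)&p\ge6.\end{cases}$$
For the other pairs with $\nu>0$ define
$$\Psi=\bar\Gamma-\tfrac{p-2}2\big(1-(y-x)^{p-2}\big)-(1-y-y^2).$$

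**Lemma 11.** $\sum_{i,k}\nu\Psi\ge0$.

*Proof.* We average two lower bounds on $\sum_{i,k}\Gamma$.

This sum counts each squared entry of $S$ once for every ordered pair of positions holding different indices. By symmetry, it is $p(p-1)$ times the squared norm of the entries whose first two indices differ. Keep only those whose third and fourth indices also differ. With $O_i$ the off-diagonal part of $u_iu_i^\top$,
$$\frac{\sum_{i,k}\Gamma}{p(p-1)}\ge\sum_{i,j}\langle O_i,O_j\rangle^2\langle u_i,u_j\rangle^{p-4}\ge\sum_i\|u_i\|^{2p}\Big(1-\sum_ky^2\Big)^2.$$
For a nonzero term $\sum_ky=1$, so the last square is at least $\sum_k(y-2y^2+y^4)=\sum_kxy(1-y-y^2)$. Hence
$$\frac1{p-1}\sum_{i,k}\Gamma\ge\sum_{i,k}\nu(1-y-y^2).\tag{9}$$

Next fix $k$. For odd $m$ and localized pairs $(i,k)$ and $(j,k)$, (3) gives
$$|\langle A_m^i,A_m^j\rangle|\le\tfrac{p-m+1}m\sqrt{h_ih_j}\,\langle A_{m-1}^i,A_{m-1}^j\rangle.$$
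Let $c_i\ge0$ vanish outside localized pairs. Expand $\|S_m+\sum_ic_iA_m^i\|^2\ge0$ and use $2c_ic_j\sqrt{h_ih_j}\le c_i^2h_i+c_j^2h_j$, as in the Schur test. This yields
$$M_m\ge-\sum_i\big(2c_iq_m+\tfrac{p-m+1}mc_i^2h\,q_{m-1}\big).$$
Take $c_i=\beta(m-1)/m$, where $\beta=\frac{p-1}{2(p-2)}b$ for localized pairs and $\beta=0$ otherwise. For even $m$ use $M_m=\sum_iq_m$. Since $\Gamma-\varrho=\sum_{m\ge1}(m-1)(p-m)q_m$, we obtain
$$\sum_i\Gamma\ge\sum_i\Big\{-2\beta(\Gamma-\varrho)+\sum_{\substack{m\text{ even}\\0<m<p}}(p-m)q_m\Big[m+2\beta(m-1)-\frac{\beta^2hm^2(p-m-1)}{(m+1)^2}\Big]\Big\}.$$
Multiply by $\frac{p-2}{p-1}$.

If $\beta=0$, then $q_m\ge\pi_m$ and the binomial theorem bound the summand below by $\nu\frac{p-2}2(1-(y-x)^{p-2})$.

For a localized pair, the brackets with $m\ge4$ occur only when $p\ge6$. They are positive, because then $\beta h=\frac1{2(p-2)}$. Using $\bar\pi_2=\frac{p-1}2hy^{p-2}$, the part $m=2$ equals $\nu g\kappa$. So the summand is at least $\nu[g\kappa-b(\bar\Gamma-\bar\varrho)]$.

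Summing over $k$ and adding (9) proves the lemma. ∎

### A.3 Each pair has the opposite sign

**Lemma 12.** *If the pair is localized or $x>x_0$, then $\Psi\le\delta-xy/20$.*

*Proof.* **Case 1: $x>x_0$.** By (4),
$$\Psi\le\delta+y+y^2-\tfrac{p-2}2\big(1-(y-x)^{p-2}\big).$$
For $p=4$ this is $\delta+y(5y-3)\le\delta-y/12$. Let $p\ge6$. If $y\le1/2$, the subtracted quantity is at least $8xy\ge4y$. Otherwise $(y-x)^{p-2}\le(1-2/p)^{p-2}<1/5$, so it is at least $0.4(p-2)$. This exceeds $y+y^2$ by at least $0.07$, since $y+y^2\le2$ always and $y+y^2\le55/36$ when $p=6$.

**Case 2: localized, $p\ge6$.** Put $t=p-2$ and $\theta=1$. Here $h\le1/(t+1)$ and $b\ge1$. The sum in (6) is $\sigma\bar\pi_2$, where
$$\sigma=\sum_{j=0}^t\frac{2(j+1)}{j+2}\binom tjh^j\le2y^{-t}-1\le2e-1.$$
For $p=6$, evaluating at $h=1/5$ gives $\sigma<5/2$. In both cases $4\sigma/p\le(1-4w/p)t/2+w$, as one checks at $w=0$ and $w=1$. Equivalently,
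$$\sigma-w^2\le(1-4w/p)(\sigma+wt/2).$$
So (6) gives $\bar\Gamma\le(\sigma+wt/2)\bar\pi_2+3\delta$. With (5) and $b\ge1$,
$$(1+b)\bar\Gamma-b\bar\varrho\le(1+b)\sigma\bar\pi_2+7b\delta\le\tfrac12(1+(t+1)h)(2-y^t)+7b\delta.$$
Therefore $-\Psi\ge y^tG(h)-7b\delta$, where
$$G(h)=\tfrac{4t+5}9+\big(t^2+\tfrac{t+1}2\big)h-(t+1)h(1+h)^t-(1+h)^{t-1}-(1+h)^{t-2}.$$
The function $G$ is concave and $G(0)\ge1/3$. At $h=1/(t+1)$ it exceeds $6.03-5.25$ if $t=4$, and $8.86-3e$ if $t\ge6$. So $G\ge1/3$ throughout. Since $y^t\ge1/e$ and $7b\delta\le7x/300$, we get $\Psi<-1/10$.

**Case 3: localized, $p=4$.** Take $\theta=1/y$. Now $\bar\pi_1=y^2$, $\bar\pi_2=\frac32xy$, and the sum in (6) is $x\sigma$, where
$$\sigma=\frac{6-16x+11x^2}{4y^3}=\frac32+\frac{h(1-h)(2-h)}4\le\min\Big\{\frac{3+x}2,\frac{13}8\Big\}.$$
The first bound holds because $(6+2x)y^3$ exceeds the numerator by $x^2-2x^4$.

Suppose that $\Psi>-xy/6$. Multiplying by $x$,
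$$\bar\Gamma>y\bar\varrho+xg(\kappa-1)+\Gamma_0,\qquad\Gamma_0=\tfrac32x+\tfrac{11}6x^2-\tfrac73x^3\ge x\sigma+\tfrac{13}{36}x^2.\tag{10}$$
Let $\mu=q_1/\pi_1$. The definitions give $6y^2\mu=3\bar\varrho-\bar\Gamma-3xy\kappa$. By (10), (4) and $\delta\le x^2/60$,
$$6y^3\mu\le(3-y)(1+\delta)-3\Gamma_0-3xy^2\le y(2-4.5x-3.9x^2).$$
Thus $6y^2(1-\mu)\ge4-7.5x+9.9x^2\ge\max\{4y^2,3.6y\}$.

By (3), $q_m/\pi_m-1=\sum_{j\ne i}\xi_j^{4-m}\chi_j^m$, where $\xi_j=u_{jk}/u_{ik}$ and $\chi_j=\langle u_j',u_i'\rangle/\|u_i'\|^2$. Cauchy–Schwarz gives $(1-\mu)^2\le(1/w-1)(\kappa-1)$. Hence $w<1$, and with $v=w/(1-w)$,
$$\kappa-1\ge v\max\Big\{\frac49,\frac9{25y^2}\Big\},\qquad\kappa^2\ge\frac89(1+v).$$
Substitute these bounds and (5) into (10):
$$\bar\Gamma>x\sigma+\frac{x^2}3+\frac{xv}y\Big[\frac83y^3+\frac9{50}(5+3x)\Big]\ge x\sigma\Big(1+\frac vy\Big)+\frac{x^2}3.$$
The last step holds because the bracket decreases on $[0,5/12]$ and exceeds $13/8$ at $x=5/12$.

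If $\omega\le1$, use the identity $(1-\omega)(1+v/y)=1-\omega^2x(1+v)$. The left side of (6) is then at least
$$x\sigma+(1-\omega)\tfrac{x^2}3+x\omega^2(1+v)\big(\tfrac43y-x\sigma\big).$$
Here $\frac43y-x\sigma\ge\frac79-\frac{65}{96}\ge\frac x5$. So the left side exceeds $x\sigma+x^2/60$, contradicting (6).

If $\omega>1$, then $1+v>1/x$. By (4), the left side of (6) is at least $\frac79\omega^2-(\omega-1)(1+\delta)\ge\frac79$. The right side is below $0.7$, again a contradiction. ∎

*Proof of Theorem 6.* The second expression in (7) is at most $\epsilon/2$ in absolute value. It follows that $s_k\le2$ and $|s_k(s_k-\lambda_k)|\le\sum_i\Gamma+\epsilon$. Its sum over $k$ is $p(\|S\|^2-\langle S,T\rangle)$, so $\sum_i\|u_i\|^{2p}\le\|S\|^2\le3d$.

A pair not covered by Lemma 12 has $y\ge7/12$, so $\nu=O(x)$. It also has $\nu x^2<60p\epsilon$. Thus $\nu=O(\epsilon^{1/3})$, while $\Psi\le2+\delta$ by (4). Lemmas 11 and 12 now give $\sum_{i,k}\nu xy=O(rd\epsilon^{1/3})$.

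Since $\nu^2=p\|u_i\|^{2p}\cdot\nu xy$, Cauchy–Schwarz gives $\sum\nu=O(rd^2\epsilon^{1/6})$. By (4), $\sum\Gamma$ obeys the same bound. The off-diagonal entries contribute at most $\sum\Gamma$ to $E$. The $k$-th diagonal entry contributes $\min\{s_k,|s_k-\lambda_k|\}^2\le|s_k(s_k-\lambda_k)|$. This proves the bound on $E$.

A point with $\nabla f=0$ and $\nabla^2f\succeq0$ is $0$-stationary. Then $E=0$ and every $\nu=0$, so it is a partial decomposition. ∎

## B Detailed Analysis of the Algorithm

The letter $P$ denotes a bound of the form $(2drB/\lambda)^{O(1)}$, which may grow from line to line. We first fix a small constant $c=c(p)>0$; the constants in $O(c)$ do not depend on it. We then take $C$ large, so that every $P$, and also $Q$, is at most $\tau^{-c/10}$.

### B.1 Local stationarity

For densities $\mu$ and $\pi$, put $\phi=\sqrt{\mu/\pi}$ and $\mathrm{FI}(\mu\|\pi)=4\int\|\nabla\phi\|^2d\pi$.

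**Theorem 13 (Balasubramanian et al., 2022, Theorem 2, with convexity of FI).** *Let $V:\mathbb R^D\to\mathbb R$ be $C^2$ with $L$-Lipschitz gradient, let $\pi\propto e^{-V}$ be a probability density, and let $0<h<1/(6L)$. For a Brownian motion $W$ and $t\in[kh,(k+1)h]$, set*
$$x_t=x_{kh}-(t-kh)\nabla V(x_{kh})+\sqrt2(W_t-W_{kh}),\qquad x_0\sim\mu_0.$$
*The law $\mu$ of $x_t$ at a uniform time in $[0,Nh]$ satisfies $\mathrm{FI}(\mu\|\pi)\le2\,\mathrm{KL}(\mu_0\|\pi)/(Nh)+8L^2Dh$.*

Using a smooth cutoff, choose $\tilde f\ge0$ with $P$-Lipschitz gradient, equal to $f$ for $\|U\|\le3B$ and to $\|U\|^2$ for $\|U\|\ge4B$. Let $\pi\propto e^{-\tilde f/\tau}$.

If $\|U\|\ge B$, then $\|S\|\ge\max_i\|u_i\|^p\ge\|T\|+1$. In that case $E\ge1$ and $\langle\nabla f,U\rangle=2p(\|S\|^2-\langle S,T\rangle)\ge1$.

**Lemma 14.** *There is a law $\mu$ with $\mathrm{FI}(\mu\|\pi)\le\tau^{C/2-4}$, and a coupling of $\bar U\sim\mu$ with Algorithm 1, such that with probability at least $1-\sqrt\tau$ the output has norm at most $2B$ and lies within $\tau$ of $\bar U$.*

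*Proof.* Consider the ideal chain that uses $\nabla\tilde f$ in place of $SG$. Its first iterate is Gaussian with covariance $2\eta\tau I$, so its KL divergence from $\pi$ is at most $\tau^{-2}$. Start Theorem 13 there, with $V=\tilde f/\tau$ and $h=\eta\tau$. This gives $\mu$. A sample of $\mu$ is a uniform iterate followed by a partial step. For iterates of norm at most $2B$, that step is shorter than $\tau$ with probability at least $1-\tau$.

Let $Y_t=\exp(\|U_t\|^2/\sqrt\tau)$. For $\|U_t\|\le2B$, a Gaussian integral gives
$$\mathbb E[Y_{t+1}\mid U_t]\le Y_t\exp\Big(\frac\eta{\sqrt\tau}\big(P\sqrt\tau-2\langle\nabla f(U_t),U_t\rangle\big)\Big).$$
This is at most $Y_t$ if $\|U_t\|\ge B$, and at most $e^{(B^2+1)/\sqrt\tau}$ otherwise. By stopping and Markov's inequality, the ideal chain leaves the ball of radius $2B$ with probability at most $(N+1)e^{-1/\sqrt\tau}\le\tau$.

Inside this ball, a step of Algorithm 1 is a mixture of Gaussians. Its $\chi^2$ divergence from an ideal step is
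$$\mathbb E\exp\big(\eta\langle\Delta,\Delta'\rangle/(2\tau)\big)-1\le(\eta Q^2/\tau)^2,$$
where $\Delta$ and $\Delta'$ are independent copies of the mean-zero oracle error. By the chain rule for KL divergence and Pinsker's inequality, the two stopped chains are within $\tau$ in total variation. ∎

Call a set $G$ *negligible* if
$$\mu(G)\le\tau^{-O(1)}\big(\mathrm{FI}(\mu\|\pi)+\exp(-\tau^{-c/2})\big),$$
with the exponent independent of $C$. A union of $\tau^{-O(1)}$ negligible sets is negligible. So we may split into cases according to a few indices, a sign, or a running time from a grid.

For a smooth vector field $X$ on an open subset of $\{\|U\|<3B\}$, with flow $\Phi_s$, define
$$H_s(U)=\frac{f(U)-f(\Phi_sU)}\tau+\log|\det D\Phi_s(U)|.$$

**Lemma 15 (Paths).** *Suppose that from every $U\in G$ the flow exists on $[0,s_0]$, with $s_0\|X\|\le\tau^{-O(1)}$ and $H_s(U)\ge-4$ along the way. If $H_{s_0}\ge\tau^{-c/2}$ on $G$, or if $\Phi_{s_0}(G)$ is negligible, then $G$ is negligible.*

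*Proof.* By Cauchy–Schwarz,
$$\phi(U)^2\le2\phi(\Phi_{s_0}U)^2+2s_0\int_0^{s_0}\big(\|X\|^2\|\nabla\phi\|^2\big)(\Phi_sU)\,ds.$$
Integrate over $G$ against $\pi$, and change variables by the injective maps $\Phi_s$. This gives
$$\mu(G)\le2e^{-\inf_GH_{s_0}}\mu(\Phi_{s_0}G)+\tau^{-O(1)}\mathrm{FI}(\mu\|\pi).\qquad∎$$

### B.2 Near a partial decomposition

Put $\Lambda=E+Z+\tau$.

**Lemma 16.** *The set where $\|U\|\le2B+1$ and $\Lambda>\tau^{1/50}$ is negligible.*

*Proof.* Let $\epsilon_0=\tau^{1/4}$. By Theorem 6 and $Z\le\sqrt{dE}$, no point of this set is $\epsilon_0$-stationary. Round a violating cross to a grid of mesh $\tau$, and choose its sign so that $D_\Theta f\le0$. Along $U\circ e^{s\Theta}$, Taylor's theorem shows that $f$ drops by at least $\epsilon_0s^2/8$ for $s\le s_0=\epsilon_0/P$. The log-Jacobian is at least $-1$. So $H_s\ge-1$ and $H_{s_0}\ge\tau^{-1/4}/P$, and Lemma 15 applies. ∎

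From now on all starting points have $\Lambda\le\tau^{1/50}$, and $\Lambda$ keeps its starting value along a path. Every path below changes $S$ by far less than $\lambda$. So it stays in the ball of radius $B$ and does not change $K$, and our vector fields may depend on $K$. Define
$$\ell=\Lambda^{1/p},\qquad t_*=\Lambda^{1/(2p-4)},\qquad\alpha_*=\ell/t_*,\qquad\text{so that}\quad\alpha_*^{p-2}\ell^2=\Lambda^{1/2}.$$
Again write $u_i=u_{ik}e_k+u_i'$. An entry of $S$ whose indices all have even multiplicity is a sum of nonnegative numbers. Therefore
$$u_{ik}^{p-2}\|u_i'\|^2\le\sqrt{dE}\ \ (\text{all }k),\qquad z_{ik}\le\sqrt E\ \ (k\notin K),\qquad|u_{il}|\le P\ell\ \ (l\text{ missing}).\tag{11}$$

**Lemma 17.** *There is a bound $P_1$ of the form $P$ such that the set where $\Lambda\ge\tau^{1-c}$ and $Z\le\Lambda/P_1$ is negligible.*

*Proof.* For $k\in K$ put $c_{ik}=\lambda_kz_{ik}^2/\sum_jz_{jk}^3\le Pz_{ik}^2$, so that $\sum_ic_{ik}z_{ik}=\lambda_k$. Follow the field
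$$p\,\dot u_i=-u_i+\sum_{k\in K}c_{ik}\big(u_i-p(u_i-u_{ik}e_k)\big).$$
With $A_m^{ik}$ the parts of $u_i^{\otimes p}$ from Appendix A,
$$\dot S=T_K-S-R,\qquad R=\sum_{i}\sum_{k\in K}c_{ik}\sum_{m\ge2}(m-1)A_m^{ik}.$$
By (11), the parts of $R$ with $m=2$ have norm at most $P\sqrt E$, and those with $m\ge3$ have norm at most $PE^{3/4}$. Also $\langle T_K-S,A_2^{ik}\rangle=-q_2\le0$ and $\langle T-T_K,R\rangle\le PZ$. Hence
$$\dot f\le-2E+PZ+PE^{5/4},\qquad|\dot E|\le PE.$$
The field changes each entry at relative rate at most $P$, so $|\dot Z|\le PZ$. Its divergence is at most $P$ in absolute value.

For $P_1$ large enough, $\dot f\le-\Lambda/4$ therefore holds for a time $1/P$. During this time $H_s\ge s(\tau^{-c}/4-P)$, and Lemma 15 applies. ∎

Call a term *$\kappa$-short* if $\|u_j\|^{p-2}\le\kappa^2\alpha_*^{p-2}$. For $p=4$ this means $\|u_j\|\le\kappa$.

**Lemma 18 (Short terms).** *There is a bound $P_2$ of the form $P$ such that the following sets are negligible:*

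*(a) some $l$ is missing, and some $(1/P_2)$-short term has $z_{jl}\ge\Lambda/(P_1rd)$;*

*(b) some $l$ is missing, $\Lambda\le\tau^{1-c}$, and some term $u_j$ is $\tau^{2c}$-short.*

*Proof.* Let $\kappa$ be $1/P_2$ or $\tau^{2c}$ respectively, and let $\alpha=\|u_j\|$. Assume $u_{jl}\ge0$; otherwise reverse the motion. Move every term by
$$u_i\mapsto u_i+s\varphi_ie_l,\qquad\varphi_i=\mathbf 1_{i=j}-\sum_{k\in K}u_{jk}^{p-1}u_{ik}/\lambda_k.$$
The $\varphi_i$ do not depend on column $l$, so this flow preserves volume. Note that $|\varphi_i-\mathbf 1_{i=j}|\le P\alpha^{p-1}\le P\kappa^2\le1/2$. Write $s=\sigma\ell$ with $0\le\sigma\le2\tau^{-c}$, and let $\Delta$ denote increments.

The part of $\Delta S$ of degree one in $e_l$ has norm $O(s\|M\|)$, where $M=\sum_i\varphi_iu_i^{\otimes(p-1)}$. For $k\in K$, the tensor $\sum_iu_{ik}u_i^{\otimes(p-1)}$ is within $\sqrt E$ of $\lambda_ke_k^{\otimes(p-1)}$. So
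$$\|M\|\le\Big\|u_j^{\otimes(p-1)}-\sum_{k\in K}u_{jk}^{p-1}e_k^{\otimes(p-1)}\Big\|+P\alpha^{p-1}\sqrt E\le P\alpha^{(p-2)/2}E^{1/4}.$$
The last step applies (11) to the largest coordinate $k$ of $u_j$, using the first bound if $k\in K$ and the second otherwise. Thus the degree-one part has norm at most $P\kappa\Lambda^{1/2}\sigma$.

The part of degree $m\ge2$ has norm at most $P\alpha^{p-m}\ell^m\sigma(1+\sigma)^{m-1}$. The factor $\alpha^{p-m}\ell^m$ is at most $\kappa^2\Lambda^{1/2}$ for $m=2$, and at most $t_*\Lambda^{1/2}$ for $m\ge3$. For small $c$ we have $t_*(1+\sigma)^p\le\kappa$. Altogether
$$\|\Delta S\|\le P\kappa\Lambda^{1/2}\sigma(1+\sigma),\qquad\Delta E\le P\kappa\Lambda\sigma(1+\sigma)^3.$$
By convexity of $u_{il}^p$,
$$\Delta Z\ge\lambda2^{-p}s(u_{jl}+s)^{p-1}-P\kappa^2\Lambda\sigma.$$
So (2) gives
$$\Delta f\le\Lambda\sigma\big[P\kappa(1+\sigma)^3-(u_{jl}/\ell+\sigma)^{p-1}/P\big].$$
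In case (a), $u_{jl}/\ell\ge1/P$, so $\Delta f\le-\Lambda\sigma/P$ once $P_2$ is large enough. In case (b), $\Delta f\le\tau$ for $\sigma\le1$, and $\Delta f\le-\Lambda\sigma/P$ for $\sigma\ge1$. Split into dyadic ranges of $\ell$, run until $\sigma\ge\tau^{-c}$, and apply Lemma 15. ∎

### B.3 Transferring weight along an axis

The *axis* of a term is its coordinate of largest absolute value. If $u_j$ is not $\tau^{2c}$-short and has axis $k$, then
$$z_{jk}\ge\tau^{O(c)}\alpha_*^p=\tau^{O(c)}\Lambda^{1/2}/t_*^2.\tag{12}$$
By (11), it follows that $k\in K$ and $\|u_j'\|/|u_{jk}|\le\tau^{-O(c)}t_*$.

Fix $k$, a set $I$ of at least two terms with $u_{ik}\ne0$, and $j\in I$. Write $u_i=u_{ik}(e_k+t_i)$, $z_i=z_{ik}$ and $W=\sum_{i\in I}z_i$. Let $Y$ be the matrix with rows $\sqrt{z_i}(e_k+t_i)$ for $i\in I$. The parts of $\sum_{i\in I}u_i^{\otimes p}$ of degree at most two in the $t_i$ depend only on $Y^\top Y$.

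Let $\delta_j$ be the $j$-th basis vector of $\mathbb R^I$. Column $k$ of $Y$ can be written as
$$b=\sqrt W\big(a\,\delta_j+\sqrt{1-a^2}\,\omega\big),$$
with $0<a<1$ and a unit vector $\omega\perp\delta_j$. Put $b^\perp=\sqrt W(\sqrt{1-a^2}\,\delta_j-a\,\omega)$. Every other column $l$ is $\bar t_lb+v_lb^\perp+\psi_l$ with $\psi_l\perp\delta_j,\omega$, where $\bar t=\sum_{i\in I}z_it_i/W$.

The *transfer* changes $a$ and fixes $W$, $\omega$, $\bar t$, $v$, $\psi$ and the signs of the $u_{ik}$. It rotates all columns together, so it preserves $Y^\top Y$.

We need its effect on volume. We use it only when $d\ge2$, so $D=d(1-2/p)\ge1$. We have $du_i\propto Y_{ik}^{-D}dY_i$. Polar coordinates for $b$ contribute $(1-a^2)^{(|I|-3)/2}$, and the other columns move isometrically. So volume has density
$$J(a)\propto a^{-D}(1-a^2)^{-(D(|I|-1)-|I|+3)/2}\tag{13}$$
along the transfer. Both exponents are negative, so $\log J$ is convex.

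For a pair $I=\{i,j\}$, use the parameter $s=\frac12\log(z_i/z_j)$. Then
$$z_j=\frac W{1+e^{2s}},\qquad t_j=\bar t+e^sv,\qquad t_i=\bar t-e^{-s}v,\tag{14}$$
and the density of volume in $s$ is proportional to $(\cosh s)^{D-1}$.

**Lemma 19.** *The set where $\Lambda\ge\tau^{1-c}$ is negligible, and so is the set where $K\ne[n]$.*

*Proof.* For the first claim, Lemmas 17 and 18(a) let us assume that $z_{jl}\ge\Lambda/P$ for a missing $l$ and a term $u_j$ that is not $(1/P_2)$-short. Let $k\in K$ be its axis.

Once the first claim holds, Lemmas 16 and 18(b) show that
$$\mathcal N=\{\|U\|\le B,\ K\ne[n],\text{ and some term is }\tau^{2c}\text{-short}\}$$
is negligible. For the second claim we may thus assume that $\Lambda\le\tau^{1-c}$ and no term is $\tau^{2c}$-short. All axes then lie in $K$. Since $r\ge n>|K|$, some axis $k$ is shared by two terms. We will find a path into $\mathcal N$.

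**Case 1: $p\ge6$.** Let $i$ maximize $z_{ik}$, so $z_i\ge1/P$. By (11), $z_{il}\le P\Lambda^{3/2}$ for $l\ne k$. Hence $j\ne i$ in the first claim. For the second claim, choose any $j\ne i$ with axis $k$.

Increase $s\ge0$ in (14) at unit speed. This does not decrease volume. By (11), $\|\bar t\|,\|v\|\le P\Lambda^{1/4}$. Put $\theta=e^s\Lambda^{1/4}$, so that $\|t_j\|\le P\theta$. While $z_j$ obeys a bound of the form (12), we have $\theta\le\tau^{-O(c)}t_*$.

Only the parts of $S$ of degree at least three in $t_i$ and $t_j$ change. So $\|\dot S\|\le P\Lambda^{1/2}\theta$, and hence $|\dot E|\le P\Lambda\theta$. For each missing $l$, Young's inequality gives
$$\dot z_{jl}\ge z_j\big[(p-2)t_{jl}^p-p|t_{jl}|^{p-1}|\bar t_l|\big]\ge z_{jl}-P\Lambda^{3/2}.$$
Also $|\dot z_{il}|\le P\Lambda^{3/2}$. By (2),
$$\dot f\le-2\lambda\sum_{l\text{ missing}}z_{jl}+P\Lambda\theta.$$

In the first claim, $\dot f\le-\Lambda/P$ holds for unit time. So $H\ge0$ throughout, $H_1\ge\tau^{-c}/P$, and Lemma 15 applies.

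In the second claim, let $\alpha_0$ be the value of $\alpha_*$ at $\Lambda=\tau$, which is its smallest possible value. Stop at the first integer time with $z_j\le\tau^{10c}\alpha_0^p$. A bound of the form (12) holds until then. Since $\theta$ grows exponentially, $f$ rises by at most $\Lambda\tau^{-O(c)}t_*\le\tau$. The endpoint lies in $\mathcal N$, and Lemma 15 applies.

**Case 2: $p=4$, first claim.** Here $|u_{jk}^3u_{jl}|\ge\ell/P$, whereas $|\sum_iu_{ik}^3u_{il}|\le\sqrt E\le\ell^2$. So some $u_{ik}^3u_{il}$ has the opposite sign and size at least $\ell/P$. By (11), $z_i\ge1/P$.

For the pair $\{i,j\}$ we therefore have $|v_l|\ge\ell/P$ and $\|\bar t\|,\|v\|\le P\ell$. Also $\gamma=2\sinh s$ satisfies $|\gamma|\le P$. Put $\bar u=e_k+\bar t$. Writing symmetric products as monomials, (14) gives
$$u_i^4+u_j^4=W\big[\bar u^4+6\bar u^2v^2+4\gamma\bar uv^3+(1+\gamma^2)v^4\big].$$
Within unit distance of the starting value of $\gamma$, this implies $\partial_\gamma^2Z\ge\Lambda/P$ and $|\partial_\gamma^2E|\le P\ell^5$. The log-density of volume in $\gamma$ is $\frac{d-4}4\log(4+\gamma^2)$, whose second derivative is $O(d)$.

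Hence $\partial_\gamma^2H\ge\tau^{-c}/P$. Move $\gamma$ by one unit in a direction where the initial derivative of $H$ is nonnegative, and apply Lemma 15.

**Case 3: $p=4$, second claim.** Let $I$ consist of all terms with axis $k$, and let $j=\min I$. Put $a_0=\tau^{10c}$. Initially $2a_0<a<1-2a_0$, because every $z_i$ with $i\in I$ is at least $\tau^{8c}/P$.

For $a\in[a_0,1-a_0]$ and $i\in I$, we have $z_i\ge\tau^{O(c)}$. Since $\sum_{i\in I}z_i\|t_i\|^2$ is preserved, $\|t_i\|\le\tau^{-O(c)}\ell$. So no axis changes, and the transfer follows a single smooth field on the open set where axes are unique and $k$ is shared. Moreover $S$ changes by at most $\tau^{-O(c)}\ell^3$, and $E$ by at most $\tau^{-O(c)}\ell^5$.

For missing $l$ we have $W\bar t_l=S_{kkkl}-\sum_{i\notin I}u_{ik}^3u_{il}$. Terms outside $I$ have $|u_{ik}|\le\tau^{-O(c)}\ell$, so $|\bar t_l|\le\tau^{-O(c)}\ell^2$. Replacing $\bar t_l$ by zero thus changes $\sum_{i\in I}z_{il}$ by at most $\tau^{-O(c)}\ell^5$. After this replacement the sum is
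$$Wv_l^4(a^{-2}-2+a^2)+\sum_{i\in I\setminus\{j\}}\frac{\big((\psi_l)_i-a\sqrt Wv_l\omega_i\big)^4}{W\omega_i^2(1-a^2)}.$$
This is convex in $a$, because $x^4/y$ is jointly convex and nonincreasing in $y>0$, and $1-a^2$ is concave.

For small $c$ we have $\tau^{-O(c)}\ell^5\le\tau^{1.1}$. By (2) and (13), $H$ is therefore within $1$ of a convex function of $a$ that vanishes at the start. Such a function is nondecreasing in at least one direction.

Move that way at unit speed, for a time that is a multiple of $a_0$, until $a\le2a_0$ or $a\ge1-2a_0$. Then $H\ge-1$ throughout. At the end some $i\in I$ has $z_i\le Pa_0$, so the endpoint lies in $\mathcal N$. Lemma 15 applies. ∎

*Proof of Theorem 8.* By Lemmas 16 and 19, outside a negligible set every point with $\|U\|\le2B+1$ has $K=[n]$ and $f=E\le\tau^{1-c}$. For large $C$, the negligible set has $\mu$-measure at most $\tau$. By Lemma 14, with probability at least $1-2\sqrt\tau\ge1-\zeta$ the output has $f\le\tau^{1-c}+P\tau\le\epsilon$. ∎

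## C Detailed Analysis in the Constrained Case

We minimize $f$ over a symmetric family in which four terms occupy three coordinates. We then show that $f$ increases in all directions normal to the family.

*Proof of Theorem 9.* Let $n_1,n_2,n_0$ be unit vectors in the plane of $e_1$ and $e_2$, and let $0<\alpha<\pi/4$. Consider the family
$$u_1=n_1,\quad u_2=n_2,\quad u_{3},u_4=\sin\alpha\,n_0\pm\cos\alpha\,e_3,\quad u_k=e_k\ \ (k\ge5),$$
with $t=\cos2\alpha\in[0.745,0.8]$. Let $\mathcal C$ be the set of minimizers of $f$ in this family. No term uses $e_4$, so $f\ge1$ there.

Put $\rho=2\sin^4\alpha=(1-t)^2/2\le0.0326$, and
$$D=e_1^{\otimes4}+e_2^{\otimes4}-n_1^{\otimes4}-n_2^{\otimes4},\qquad R=D-\rho n_0^{\otimes4},\qquad\Delta=\langle D,n_0^{\otimes4}\rangle.$$
With $g(t)=4+2t^4-(1+t)^2$, expansion gives
$$f=g(t)+\|D\|^2-2\rho\Delta=g(t)+\|R\|^2-\rho^2.$$
For fixed $t$, the minimum of $\|R\|^2$ lies in $[0,\rho^2]$. At both endpoints $g$ exceeds $g(0.76)$ by more than $0.0014>\rho^2$. So on $\mathcal C$ the value $t$ is interior, $\|R\|\le\rho$, and
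$$4t^3=1+t-(1-t)\Delta.\tag{15}$$

**Step 1: the planar vectors.** Let $z_l=e^{2\mathrm i\varphi_l}$, where $\varphi_l$ is the angle of $n_l$. From $\cos^4\varphi=\frac38+\frac12\cos2\varphi+\frac18\cos4\varphi$,
$$\|R\|^2=\tfrac38\rho^2+F,\qquad F=\tfrac12|z_1+z_2+\rho z_0|^2+\tfrac18|z_1^2+z_2^2+\rho z_0^2-2|^2.$$
Write $z_1z_2=\omega^2$ and $z_1+z_2=-s\omega$ with $s$ real. Choose the sign of $\omega$ so that $c=\mathrm{Re}(z_0\bar\omega)\ge0$, and put $q=1-c^2$. The first term of $F$ is $\frac12[(s-\rho c)^2+\rho^2q]$.

The choice $z_0=\omega=\mathrm i$, $s=\rho$ shows that $F\le\rho^2(1+\rho)^2/8$ on $\mathcal C$. Hence $|s|\le2\rho$ and $q<0.27$. Next,
$$|z_1^2+z_2^2+\rho z_0^2|=|2-s^2-\rho(z_0\bar\omega)^2|\le2-\rho(1-2q)+\rho^2/3.$$
Therefore
$$(1+\rho)^2\ge8F/\rho^2\ge4(s/\rho-c)^2+1+4q^2-2\rho/3.$$
It follows that $q\le0.15$ and $|s/\rho-c|\le0.15$, so $s\ge0.77\rho$. The same Fourier expansion gives $\|D\|^2\ge s^2/2$, and thus
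$$2\rho\Delta=\|D\|^2+\tfrac58\rho^2-F\ge0.78\rho^2.$$
Finally let $\gamma_l=\langle n_0,n_l\rangle$ for $l=1,2$. Then $2\gamma_l^2=1-sc/2\pm\sqrt{q(1-s^2/4)}$. We conclude that
$$\Delta\ge0.39\rho,\qquad\gamma_1^6+\gamma_2^6\le(1+3q)/4\le0.3625.\tag{16}$$

**Step 2: a positive definite matrix.** Let $g_{ij}=\langle u_i,u_j\rangle$. Define $\mathcal A_{ij}=g_{ij}^3$ for $i\ne j$, and $\mathcal A_{ii}=\sum_ku_{ik}^4-\sum_{j\ne i}g_{ij}^4$. On $\mathcal C$ this matrix is the direct sum of a $4\times4$ block and an identity matrix.

For $l=1,2$ we have $\mathcal A_{ll}=1+\langle R,n_l^{\otimes4}\rangle\ge1-\rho$, and $|g_{12}|=|s|/2\le\rho$. So the top $2\times2$ block is at least $0.96I$. The other entries satisfy
$$\mathcal A_{l3}=\mathcal A_{l4}=\gamma_l^3\sin^3\alpha,\qquad\mathcal A_{34}=-t^3,\qquad\mathcal A_{33}=\mathcal A_{44}=t^3+\Delta\sin^2\alpha,$$
where the last formula uses (15).

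Thus $(0,0,1,-1)$ is an eigenvector with eigenvalue at least $2t^3$. On vectors $(b_1,b_2,\theta,\theta)$, the quadratic form is at least
$$0.96\|b\|^2+4\theta\sin^3\alpha\,(b_1\gamma_1^3+b_2\gamma_2^3)+2\theta^2\Delta\sin^2\alpha.$$
This is positive definite when $0.96\Delta>\rho(\gamma_1^6+\gamma_2^6)$, which holds by (16). So $\mathcal A\succ0$.

**Step 3: normal directions.** Near $\mathcal C$, our family is the fixed set of the following isometries, all of which preserve $f$:

- negate coordinate $3$ and swap $u_3$ with $u_4$;
- negate coordinate $4$;
- for each $k\ge5$, negate coordinate $k$ and then negate $u_k$.

So the gradient of $f$ on the product of spheres is tangent to the family.

On that product, $f=2d+\sum_{i\ne j}g_{ij}^4-2\sum_{i,k}u_{ik}^4$. Along a geodesic with velocities $v_i\perp u_i$,
$$\tfrac18\ddot f=\sum_{i,j}\mathcal A_{ij}\langle v_i,v_j\rangle+\tfrac32\sum_{i\ne j}g_{ij}^2\dot g_{ij}^2-3\sum_{i,k}u_{ik}^2v_{ik}^2.$$
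If the velocity is normal to the family, then $v_1$ and $v_2$ have no planar part, and $v_3$ and $v_4$ have opposite planar parts $\pm\xi$. Only $i=3,4$ contribute to the last sum. Using $v_i\perp u_i$, the subtracted quantity is at most
$$12\sin^2\alpha\,\|\xi\|^2=6(1-t)\|\xi\|^2\le1.53\|\xi\|^2.$$
The planar parts $\pm\xi$ contribute at least $4t^3\|\xi\|^2>1.65\|\xi\|^2$ to the first sum when $\xi\ne0$. The remaining entries of the velocity contribute a separate positive definite form, since $\mathcal A\succ0$.

So the Hessian is positive definite in normal directions on $\mathcal C$, and by continuity nearby. A point near $\mathcal C$ and off the family therefore has strictly larger value than its projection to the family. Within the family, $f$ exceeds its minimum off $\mathcal C$. ∎
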